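\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\al}{\alpha}
\newcommand{\hal}{\hat{\alpha}}
\newcommand{\eps}{\epsilon}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\SP}{S_{\Phi}}
\newcommand{\Rlr}{R_{\mathrm{LR}}}
\newcommand{\Rwe}{R_{\mathrm{W}}}
\newcommand{\Rwo}{R_{\mathrm{W2}}}
\newcommand{\Rwt}{R_{\mathrm{W3}}}
\newcommand{\Rwf}{R_{\mathrm{W4}}}
\newcommand{\Rsc}{R_{\mathrm{S}}}

\begin{document}

\title{Guaranteed Signal Significance from the Errors of a Likelihood Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a fitted signal divided by its error can be read as a Gaussian
significance without any appeal to large samples. For a known signal shape on
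a known Poisson background, we show that the probability of reaching $r$
standard deviations never exceeds the normal tail probability, whatever the
shapes and the expected number of events. This holds for $r\ge1$ if the error
comes from the observed information, and for $r\ge(1+\sqrt5)/2$ if it is the
lower error read off the likelihood curve. Neither threshold can be lowered.
The likelihood ratio, score and expected Wald statistics have no such
threshold. In the mixture model with a fixed number of events, the same
guarantees hold once the significance is multiplied by the fitted background
fraction. We also obtain confidence limits with guaranteed coverage, and a
small modification of the likelihood ratio test that is valid at every sample
size. The proof combines the recently established validity of Gaffke's test
with a new sharp Gaussian bound for weighted sums of exponential variables.
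\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A search for a new particle usually ends with a maximum likelihood fit, which
is reported as an estimate of the signal together with its error. The ratio of
the two is a significance that any reader can compute. It is commonly treated
as a rough guide only. Its normal distribution is a large sample property,
while a discovery claim may rest on a few events and concerns probabilities of
order $10^{-7}$.

Let $s(x)$ and $b(x)$ be known signal and background probability densities on
an arbitrary space, and put $h_i=s(x_i)/b(x_i)$ for an observed event $x_i$.
We consider two sampling schemes. In the \emph{conditional model}, $n$
independent events are drawn from $\al s+(1-\al)b$, and up to a constant the
log-likelihood is
\begin{equation}\label{eq:cond}
\ell(\al)=\sum_{i=1}^n\log(1-\al+\al h_i).
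\end{equation}
In the \emph{extended model}, the events form a Poisson process with intensity
$\nu(b+\al s)$, where the expected background count $\nu>0$ is known, and
\begin{equation}\label{eq:ext}
\ell(\al)=\sum_{i=1}^N\log(1+\al h_i)-\nu\al .
\end{equation}
Binned fits and combinations of channels are special cases. In both models we
test $\mH_0:\al=0$ against $\mH_1:\al>0$.

Volobouev and Trindade~\cite{vt} derived Edgeworth expansions for six test
statistics in the conditional model. Three of them divide the estimate by an
error taken from the observed likelihood curve. These three were the hardest
to approximate: at $n=200$ their predicted $5\sigma$ tail probabilities were
three to five times the nominal value. Yet their simulated tail probabilities
were \emph{below} the nominal value at every sample size tried. The same
authors point out that the terms of their expansions grow without bound as the
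signal narrows. This raises a question that no expansion can settle. Is the
error of these statistics always on the safe side?

We show that in the extended model it is, above an explicit threshold. The
threshold is $1$ for the observed Wald statistic, and the golden ratio for the
statistic based on the lower likelihood error. In the conditional model the
same is true after multiplication by $1-\hal$, where $\hal$ is the fitted
signal fraction. No condition is placed on $s$, $b$, $n$ or $\nu$, and the
Fisher information may be infinite.

The closest finite-sample results come from the problem of testing the mean of
a nonnegative variable. Ming et al.~\cite{ming} and Zhu and Duchi~\cite{zd}
proved a conjecture of Wang and Zhao~\cite{wz}. For the model \eqref{eq:cond}
fitted over $[0,1]$, their result bounds the probability that the likelihood
ratio significance reaches $r$ by $e^{-r^2/2}$. At $r=5$ this is 13 times the
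normal tail. Valid $p$\,-values that are computed from the full list of events
are given in~\cite{zd} and by Vlassis and Thomas~\cite{vlassis}, who proved a
conjecture of Gaffke~\cite{gaffke}. Gaffke's $p$\,-value is a tail probability
of a Dirichlet weighted sum. Belomestny et al.~\cite{belo}, extending bounds
for the beta and binomial laws~\cite{ad,zs}, compare such probabilities with
normal tails up to a factor $1+\varepsilon$, provided that the two extreme
weights carry Dirichlet parameters of order $\varepsilon^{-2}$. We use the
theorem of~\cite{vlassis} as a tool. Our contribution is a comparison with the
normal tail that has constant one, needs no such proviso, and is expressed
through the numbers that a fit already reports. We know of no earlier
guarantee of this kind for these statistics beyond counting experiments.

Section~\ref{sec:tech} defines the statistics and states Gaffke's test.
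Section~\ref{sec:main} gives the guarantees and their proof. The example of
section~\ref{sec:example} shows that the thresholds are sharp, and
section~\ref{sec:power} examines the cost in power. A discussion follows, and
two supporting calculations are carried out in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Finite-Sample Inference Techniques}\label{sec:tech}

As in~\cite{vt}, the estimate $\hal$ maximizes the concave function $\ell$
over all real $\al$ for which the logarithms are defined. Let
$J=-\ell''(\hal)$, and let $I(0)$ be the expected information under $\mH_0$.
The errors $\sigma^-,\sigma^+>0$ are defined by
$\ell(\hal\pm\sigma^\pm)=\ell(\hal)-1/2$. In the language of the MINUIT
program~\cite{minuit}, $J^{-1/2}$ is the HESSE error and $\sigma^\pm$ are the
MINOS errors. We write $\phi$ and $\Phi$ for the standard normal density and
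distribution function, and $\SP=1-\Phi$.

Table~\ref{tab:stats} lists the six statistics of~\cite{vt}. Only evidence for
a positive signal concerns us. We therefore set every statistic to zero unless
$\hal$ exists, is unique and is positive.

\begin{table}[tbh]
\caption{The six statistics, and the values of $r>0$ for which
$P\{(1-\eps)R\ge r\}\le\SP(r)$ holds under $\mH_0$ for all shapes and sample
sizes. Here $\eps$ is given by \eqref{eq:eps}. The guarantee for $\Rwt$ refers
to the extended model.}
\label{tab:stats}
\centering
\begin{tabular}{llll}
\toprule
Method & Statistic & Value & Range of validity\\
\midrule
Wald (observed) & $\Rwo$ & $\hal\sqrt J$ & exactly $r\ge1$\\
Lower error & $\Rwf$ & $\hal/\sigma^-$ & exactly $r\ge(1+\sqrt5)/2$\\
Averaged error & $\Rwt$ & $2\hal/(\sigma^-+\sigma^+)$ &
 all $r\ge(1+\sqrt5)/2$, no $r<1$\\
Likelihood ratio & $\Rlr$ & $\sqrt{2[\ell(\hal)-\ell(0)]}$ & none\\
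Wald (expected) & $\Rwe$ & $\hal\sqrt{I(0)}$ & none\\
Score & $\Rsc$ & $\ell'(0)/\sqrt{I(0)}$ & none\\
\bottomrule
\end{tabular}
\end{table}

Three of these statistics belong to a single family,
\begin{equation}\label{eq:Ru}
R_u=\frac1u\sqrt{2\big[\ell(\hal)-\ell((1-u)\hal)\big]}\quad(0<u\le1),
\qquad R_0=\Rwo .
\end{equation}
Indeed $R_1=\Rlr$, and if $\Rwf\ge1$ then $\Rwf=R_u$ at $u=1/\Rwf$.

To treat the two models together, define
\begin{equation}\label{eq:eps}
\begin{array}{lll}
\eps=\hal, & y_i=\hal(h_i-1) & \text{in the conditional model},\\
\eps=0, & y_i=\hal h_i & \text{in the extended model},
\end{array}
\end{equation}
and $w_i=y_i/(1+y_i)$. Note that $y_i\ge-\eps$. The likelihood equation says
that $\sum w_i$ equals $0$ in the first model and $\nu\hal$ in the second. In
both, $\ell(\hal)-\ell((1-u)\hal)=\sum[-\log(1-uw_i)-uw_i]$, and hence
\begin{equation}\label{eq:cu}
R_u^2=\sum_i w_i^2\,c_u(w_i),\qquad c_u(w)=\int_0^1\frac{2t\,dt}{1-utw}.
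\end{equation}
For $u<1$ and $w<1$, the function $c_u$ is positive and nondecreasing, with
$c_u(0)=1$ and
\begin{equation}\label{eq:cuprop}
c_u(w)\le\frac1{1-u},\qquad w\,c_u(w)\le\frac{w}{1-uw},\qquad
\frac{d}{dw}\big[w^2c_u(w)\big]=\frac{2w}{1-uw}.
\end{equation}

Throughout, $\eta,\eta_0,\eta_1,\ldots$ are standard exponential variables and
$Z$ is standard normal, all independent of each other and of the data. The
theorem of Vlassis and Thomas~\cite{vlassis} is the following.\footnote{It is
usually stated with the Dirichlet weights $\eta_i/(\eta_0+\cdots+\eta_n)$.}
\begin{quote}
If $h_1,\ldots,h_n$ are independent and nonnegative with $\E h_i\le1$, then
\[
K=P\Big\{\sum_{i=1}^n(h_i-1)\eta_i\le\eta_0\ \Big|\ h_1,\ldots,h_n\Big\}
\]
satisfies $P(K\le p)\le p$ for all $p\in[0,1]$.
\end{quote}
This applies directly to the conditional model under $\mH_0$. In the extended
model the same conclusion holds for
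$K=P\{\sum h_i\eta_i\le\nu\mid\text{data}\}$, by the limiting argument in
Appendix~\ref{app:poisson}. Multiplying the inequalities by $\hal>0$ gives one
formula for both models:
\begin{equation}\label{eq:K}
K=P\Big\{\sum_i y_i\eta_i-\sum_i w_i\le\eps\eta_0\ \Big|\ \text{data}\Big\}.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Guaranteed $\bm p$\,-Values and Confidence Limits}\label{sec:main}

\subsection{Bounds on $\bm p$\,-values}

\begin{theorem}\label{thm:main}
In either model, for all $s$ and $b$, all $n$ or $\nu$, and all $r\ge1$, we
have under $\mH_0$
\[
P\big\{(1-\eps)R_u\ge r\ \text{ for some }\ 0\le u\le1-r^{-2}\big\}\le\SP(r).
\]
\end{theorem}

\begin{corollary}\label{cor:wald}
In either model, under $\mH_0$,
\begin{align*}
P\{(1-\eps)\Rwo\ge r\}&\le\SP(r)\qquad\text{for } r\ge1,\\
P\{(1-\eps)\Rwf\ge r\}&\le\SP(r)\qquad\text{for } r\ge(1+\sqrt5)/2 .
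\end{align*}
In the extended model the second bound also holds for $\Rwt$.
\end{corollary}

\begin{proof}
The first bound is the case $u=0$. If $(1-\eps)\Rwf\ge r$, then $\Rwf=R_u$
with $u=1/\Rwf\le1/r$. Now $1/r\le1-r^{-2}$ exactly when $r^2-r-1\ge0$. In the
extended model $\ell'''>0$, so $\sigma^+\ge\sigma^-$ and $\Rwt\le\Rwf$.
\end{proof}

The second threshold corresponds to a $p$\,-value of $0.053$, so both bounds
cover the 5\% level and all smaller ones. In the conditional model,
$(1-\hal)\Rwo$ is just the observed Wald statistic for the
signal-to-background ratio $\al/(1-\al)$.

The largest value of $u$ allowed in Theorem~\ref{thm:main} gives a test that
is close to the likelihood ratio test. In the extended model it claims $r>1$
standard deviations when
\begin{equation}\label{eq:rule}
2\big[\ell(\hal)-\ell(\hal/r^2)\big]\ \ge\ (r-1/r)^2,\qquad \hal>0 .
\end{equation}
For a $5\sigma$ claim one compares the best fit with one twenty-fifth of the
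fitted signal instead of with no signal, and uses the cutoff $23.04$ instead
of $25$.

\subsection{Confidence limits}

\begin{corollary}\label{cor:limits}
Let $\al_0$ be the true parameter, $\sigma=J^{-1/2}$ and $r\ge1$.
\begin{enumerate}
\item[(a)] In the extended model with $\al_0\ge0$,
$P(\hal-r\sigma\ge\al_0)\le\SP(r)$. If $r\ge(1+\sqrt5)/2$, then $\sigma$ may
be replaced by $\sigma^-$.
\item[(b)] In the conditional model with $0<\al_0<1$, put
\[
\al_L=1-\frac{(1-\hal)^2}{1-\hal-r\sigma},\qquad
\al_U=\frac{\hal^2}{\hal-r\sigma},
\]
taking $\al_L=0$ or $\al_U=1$ when the respective denominator is not positive
or $\hal$ does not exist. Then $P(\al_0\le\al_L)\le\SP(r)$ and
$P(\al_0\ge\al_U)\le\SP(r)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), regard $\nu(b+\al_0s)$ as the background. This is an affine change of
parameter, and Corollary~\ref{cor:wald} applies. For (b), regard
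$\al_0s+(1-\al_0)b$ as the background. The new signal fraction is
$(\al-\al_0)/(1-\al_0)$, so the event
\[
\frac{1-\hal}{1-\al_0}\cdot\frac{\hal-\al_0}{\sigma}\ge r
\]
has probability at most $\SP(r)$. This event contains $\{\al_0\le\al_L\}$.
Exchanging $s$ and $b$ gives the upper limit.
\end{proof}

\subsection{Comparison with the normal tail}

Theorem~\ref{thm:main} follows from an inequality that involves no sampling
assumptions.

\begin{proposition}\label{prop:comp}
Let $0\le u<1$, $r\ge(1-u)^{-1/2}$ and $0\le\eps<1$. Take finitely many
numbers $y_i\ge-\eps$, and put $w_i=y_i/(1+y_i)$. If
$(1-\eps)^2\sum w_i^2c_u(w_i)\ge r^2$, then
\[
P\Big\{\sum_i y_i\eta_i-\sum_i w_i\le\eps\eta_0\Big\}\le\SP(r).
\]
\end{proposition}

Indeed, on the event in Theorem~\ref{thm:main} we have $\hal>0$ and $\eps<1$.
By \eqref{eq:cu}, \eqref{eq:K} and the proposition, $K\le\SP(r)$ on that
event. Since $K$ is a valid $p$\,-value, the theorem follows.

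To prove the proposition we shrink the exponential terms to zero and add
Gaussian noise, at a rate that prevents the statistic from decreasing. The
probability then turns out to increase towards a normal tail. Its derivative
is controlled by the logarithmic slope of one density at one point. The
required estimate is proved in Appendix~\ref{app:slope}.

\begin{lemma}\label{lem:slope}
Let $G>0$, $\omega\ge0$, and take finitely many $w_i\in[-\omega,1]$. Define
\begin{equation}\label{eq:pi}
\pi=G\delta_0+\sum_i w_i^2\delta_{w_i},\qquad V=\int d\pi,\qquad
\bar w=\frac1V\int w\,d\pi ,
\end{equation}
where $\delta_w$ is the unit mass at $w$. Let $f$ be the density of
$\sqrt G\,Z+\sum w_i(\eta_i-1)-\omega\eta_0$, and put $a=-f'(0)/f(0)$. If
$V\ge(1+\omega)^2$, then $a\ge0$ and
\[
\frac{a}{1+a}\le(1+\omega)^2\,\frac{\bar w+\omega}{V}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
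For $t\ge0$ put $y_i(t)=e^{-t}y_i$ and $\eps(t)=e^{-t}\eps$. From now on all
quantities depend on $t$, and a dot denotes $d/dt$. Let $w_i=y_i/(1+y_i)$ and
$\omega=\eps/(1-\eps)$. Then $-\omega\le w_i<1$ and $\dot w_i=-w_i(1-w_i)$.
Given $G>0$, define $\pi$, $V$ and $\bar w$ by \eqref{eq:pi}, and set
\[
Q=\int c_u\,d\pi=G+\sum_i w_i^2c_u(w_i),\qquad
B=\frac1V\left[(1-u)\int\frac{w}{1-uw}\,d\pi+\omega Q\right].
\]
Starting from any $G(0)>0$, let $G$ solve
\begin{equation}\label{eq:ode}
\dot G=-2G+2V(1-B)_+ ,
\end{equation}
where $x_+=\max(x,0)$. Since
$V(1-B)=\int\frac{1-w}{1-uw}\,d\pi-\omega Q$ is affine in $G$, the solution
exists for all $t\ge0$. It satisfies $G(t)\ge e^{-2t}G(0)>0$.

\emph{The statistic does not decrease.} By \eqref{eq:cuprop} and
\eqref{eq:ode},
\[
\dot Q=\dot G+2G-2\int\frac{1-w}{1-uw}\,d\pi\ \ge\ -2\omega Q .
\]
The logarithmic derivative of $(1-\eps)^2$ is $2\omega$, so $(1-\eps)^2Q$ is
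nondecreasing. As $1/(1-\eps)=1+\omega$, we have for all $t$
\begin{equation}\label{eq:Q}
Q\ge r^2(1+\omega)^2\ge\frac{(1+\omega)^2}{1-u}.
\end{equation}
The first bound in \eqref{eq:cuprop} now gives $V\ge(1+\omega)^2$, so
Lemma~\ref{lem:slope} applies. The second bound gives
$VB\ge(1-u)\int(w+\omega)c_u\,d\pi$. Both $w+\omega$ and $c_u$ are
nondecreasing, so Chebyshev's association inequality and \eqref{eq:Q} yield
\[
VB\ge(1-u)(\bar w+\omega)Q\ge(1+\omega)^2(\bar w+\omega).
\]
Therefore
\begin{equation}\label{eq:Ba}
B\ge\frac{a}{1+a}.
\end{equation}

\emph{The probability does not decrease.} Let $F(t)=P(X_t\le0)$, where
\[
X_t=\sum_i y_i\eta_i-\eps\eta_0+\sqrt G\,Z+G-\sum_i w_i ,
\]
and let $p$ be the density of $X_t$. In $e^tX_t$ the exponential terms do not
depend on $t$. The remainder is normal, with mean $e^t(G-\sum w_i)$ and
variance $e^{2t}G$. Differentiating with respect to this mean and variance
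gives
\[
\dot F=-\Big(\dot G+G-\sum_i w_i^2\Big)\,p(0)
+\Big(G+\frac{\dot G}{2}\Big)\,p'(0).
\]
Tilting the law of $X_t$ by $e^{-x}$ turns $y_i\eta_i$ into $w_i\eta_i$ and
$-\eps\eta_0$ into $-\omega\eta_0$. It also turns $\sqrt G\,Z+G$ into
$\sqrt G\,Z$. Thus $e^{-x}p(x)$ is proportional to the density $f(x)$ of
Lemma~\ref{lem:slope}, and $p'(0)=(1-a)p(0)$. With \eqref{eq:ode} and
\eqref{eq:Ba} we obtain
\[
\dot F=p(0)\Big[V-(1+a)\Big(G+\frac{\dot G}{2}\Big)\Big]
=p(0)\,V\big[1-(1+a)(1-B)_+\big]\ \ge\ 0 .
\]

\emph{The limit.} As $t\to\infty$, the numbers $y_i$, $w_i$ and $\eps$ tend to
zero. Hence $\liminf G\ge r^2$ by \eqref{eq:Q}, and
$F(t)-\SP(\sqrt G)\to0$. It follows that $F(0)\le\SP(r)$. Finally let
$G(0)\to0$. Some $y_i$ is nonzero, so the limiting variable has no atoms, and
$F(0)$ converges to the probability in the proposition.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
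\section{An Illustrative Example}\label{sec:example}

Counting experiments already account for all the negative entries in
Table~\ref{tab:stats}.

\begin{theorem}\label{thm:sharp}
Let $r>0$. In either model, there are shapes and a sample size for which
$P\{(1-\eps)R\ge r\}>\SP(r)$ under $\mH_0$, in each of the following cases:
\begin{itemize}
\item $R=R_u$ and $(1-u)r^2<1$;
\item $R=\Rwo$ or $\Rwt$, and $r<1$;
\item $R=\Rwf$ and $r<(1+\sqrt5)/2$;
\item $R=\Rlr$, $\Rwe$ or $\Rsc$.
\end{itemize}
In the conditional model, the bound for $\Rwo$ fails at every $r$ if the
factor $1-\hal$ is omitted. It fails at $r=1$ if that factor is replaced by
$(1-\hal)^c$ with $0\le c<1$.
\end{theorem}

\begin{proof}
Take the extended model with $s=b$. If $N=k>\nu$, all the $w_i$ equal
$w=1-\nu/k$. Then
\[
R_u=w\sqrt{k\,c_u(w)},\qquad \Rwe=\Rsc=w\sqrt{k/(1-w)},\qquad
\nu\sigma^\pm=\sqrt k\pm\tfrac13+O(k^{-1/2}).
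\]
Each statistic increases with $k$ and decreases continuously with $\nu$. For
large $k$, choose $\nu$ so that the statistic equals $r$ at $N=k$. Since
$c_u(w)=1+2uw/3+O(w^2)$, this requires
\[
w\sqrt k=r-\frac{d\,r^2}{3\sqrt k}+O(k^{-1}).
\]
Here $d=u$ for $R_u$, $d=0$ for $\Rwo$ and $\Rwt$, $d=1/r$ for $\Rwf$, $d=1$
for $\Rlr$, and $d=3/2$ for $\Rwe$ and $\Rsc$. Let $\Gamma_k$ be a sum of $k$
standard exponentials. Its Edgeworth expansion is
\[
P\{\Gamma_k\le k+z\sqrt k\}=\Phi(z)-\frac{(z^2-1)\phi(z)}{3\sqrt k}+O(k^{-1}).
\]
As $P(N\ge k)=P(\Gamma_k\le\nu)$, we find
\begin{equation}\label{eq:count}
P(R\ge r)=\SP(r)+\frac{\phi(r)}{3\sqrt k}\,\big[1-(1-d)r^2\big]+O(k^{-1}).
\end{equation}
The bracket is positive in each listed case.

For the conditional model, fix such a $k$ and lower $\nu$ slightly, so that
the statistic exceeds $r$ at $N=k$ and $P(N\ge k)$ still exceeds $\SP(r)$. Let
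$s$ be the normalized restriction of $b$ to a set of probability $\nu/n$, and
let $n\to\infty$. The count in that set converges to a Poisson variable. For
each value of the count that is at least $k$, we have $\hal\to0$, and the
statistics converge to those above. The violation therefore persists for large
$n$.

For the last two claims, let $s$ instead be the normalized restriction of $b$
to the \emph{complement} of that set. If $j$ events fall in the set, with
$0<j<\nu$, then $1-\hal=j/\nu$ and $\Rwo\to(\nu-j)/\sqrt j$ as $n\to\infty$.
For $0\le c\le1$, the limiting statistic $(j/\nu)^c(\nu-j)/\sqrt j$ decreases
in $j$ on $[\nu/2,\nu]$, and counts below $\nu/2$ have exponentially small
probability. It equals $r$ at a large count $j$ when
$\nu=j+r\sqrt j+cr^2+O(j^{-1/2})$. Up to that exponentially small term, the
limiting probability of reaching $r$ is then at least
\[
P(\Gamma_{j+1}>\nu)=\SP(r)+\frac{\phi(r)}{3\sqrt j}\,
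\big[2+(1-3c)r^2\big]+O(j^{-1}).
\]
The bracket is positive if $c=0$, or if $r=1$ and $c<1$. Raising $\nu$
slightly transfers the violation to finite $n$, as before.
\end{proof}

Equation \eqref{eq:count} also shows that $\SP(r)$ cannot be replaced by any
smaller number in Theorem~\ref{thm:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Study of the Cost in Power}\label{sec:power}

For fixed shapes with $s/b$ bounded, $\hal$ and $\max_i|w_i|$ are of order
$n^{-1/2}$ in probability, both under $\mH_0$ and under alternatives
$\al=O(n^{-1/2})$. In the extended model $\nu$ takes the place of $n$. By
\eqref{eq:cu}, $(1-\eps)R_u$ then differs from $\Rlr$ by a term of the same
order. The guaranteed tests thus have the same limiting power as the
likelihood ratio test.

In small samples the choice of $u$ matters, as Table~\ref{tab:cost} shows. The
last column follows from $R_u^2<Nc_u(1)$. The rule \eqref{eq:rule} loses very
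little, because it makes the bracket in \eqref{eq:count} vanish. In counting
experiments it agrees with the exact Poisson test through the first correction
term.

\begin{table}[tbh]
\caption{Requirements for a $5\sigma$ claim in a counting experiment: the
largest expected background at which 100 observed events suffice, and the
smallest number of events that can suffice at any background.}
\label{tab:cost}
\centering
\begin{tabular}{lccc}
\toprule
Test & Guaranteed & Largest $\nu$ for $N=100$ & Smallest $N$\\
\midrule
$\Rwo\ge5$ & yes & 50.00 & 26\\
$\Rwf\ge5$ & yes & 51.65 & 22\\
Rule \eqref{eq:rule} & yes & 57.66 & 6\\
Exact Poisson tail & yes & 57.72 & 1\\
$\Rlr\ge5$ & no & 57.96 & 1\\
\bottomrule
\end{tabular}
\end{table}

The conditional model carries the further cost of the factor $1-\hal$. In the
example of~\cite{vt}, a signal of five null standard errors has $\al=0.26$ at
$n=200$ and $\al=0.023$ at $n=25000$. The factor reduces the significance by
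about 26\% and 2\%, respectively. It is negligible whenever the fitted signal
is a small part of the sample, as it is for a narrow peak in a wide window.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

The likelihood ratio statistic is the closest to normal of the six studied
in~\cite{vt}, but its error can have either sign. The statistics built from
observed errors are less accurate, but above the thresholds of
Table~\ref{tab:stats} their error has a known sign. A reported yield and error
from a fit of the form \eqref{eq:ext} therefore certify a $p$\,-value, with no
simulation and no access to the events. When the events are available,
Gaffke's $p$\,-value can be computed, and Proposition~\ref{prop:comp} shows
that it is at least as small.

The guarantees use little of the model. In the conditional case they require
only independent events with $\E h_i\le1$. They survive any mismodeling of the
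background that does not raise the mean of $s/b$. Conditioning on the total
count shows that they also cover a Poisson background of unknown
normalization. Since the bounds hold for every signal shape, a scan over $M$
fixed shapes has global false positive probability at most $M\SP(r)$, however
few events each shape receives.

Several questions remain. We have not treated nuisance parameters in the shape
of the background. For the averaged error we have only located the threshold
of the extended model between $1$ and $(1+\sqrt5)/2$. Finally, the simulations
of~\cite{vt} found the statistics conservative in the conditional model even
without the factor $1-\hal$. For $\Rwo$, Theorem~\ref{thm:sharp} shows that
this depends on the shapes, and it would be useful to know for which shapes
and levels the factor can be dropped.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
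\appendix
\section{Gaffke's Test for a Poisson Number of Events}\label{app:poisson}

Take $n>\nu$ independent slots, each of which holds an event drawn from $b$
with probability $\nu/n$. Give a slot the value $nh/\nu$ if it holds an event
with density ratio $h$, and $0$ otherwise. These values are nonnegative with
mean at most one. For a list $h_1,\ldots,h_k$ of observed ratios, Gaffke's
$p$\,-value is
\[
K_n=P\Big\{\sum_{i\le k}h_i\eta_i\le\frac{\nu}{n}(\eta_0+\cdots+\eta_n)\Big\}.
\]
By the law of large numbers, $K_n\to K=P\{\sum h_i\eta_i\le\nu\}$ for each
list. The probability of $k$ events converges to its Poisson value, and the
law of the list given $k$ does not depend on $n$. Fatou's lemma gives
$P(K<p)\le\liminf P(K_n\le p)\le p$ for every $p$. Hence $P(K\le p)\le p$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Calculation of the Slope of the Density}\label{app:slope}

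We prove Lemma~\ref{lem:slope}. Let $q$ be the density of
$U=\sqrt G\,Z+\sum w_i(\eta_i-1)$, which has mean $0$ and variance $V$. It is
smooth, positive and log-concave. Put $a_0=-q'(0)/q(0)$, so that
$q(t)\le q(0)e^{-a_0t}$ for all $t$. Let $m\in[0,1]$ be the largest atom of
$\pi$. For imaginary $\zeta$,
\begin{equation}\label{eq:C}
\frac{d}{d\zeta}\log\E e^{-\zeta U}=\zeta\,C(\zeta),\qquad
C(\zeta)=\int\frac{d\pi(w)}{1+w\zeta}.
\end{equation}

\subsection{Location of the mode}

Let $q_w$ be the density of $U+w\eta$, so that $q_w+wq_w'=q$. Inverting
\eqref{eq:C} gives\footnote{This is the zero-bias identity of Goldstein and
Reinert~\cite{gr}. Studying a weighted gamma sum through densities with extra
exponential summands is a device used by Sz\'ekely and Bakirov~\cite{sb}.}
\[
-t\,q(t)=\int q_w'(t)\,d\pi(w).
\]
Let $t_0$ maximize $q$. At $t_0$ we have $q_w'=-wq_w''$, and so
$-w^2q_w''=q-q_w\ge0$. Thus $-q_w''(t_0)\ge0$ for every $w$, including $w=0$.
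The last display and its derivative become
\[
-t_0\,q(t_0)=\int w\,[-q_w''(t_0)]\,d\pi,\qquad
q(t_0)=\int[-q_w''(t_0)]\,d\pi .
\]
Hence $-t_0$ is a weighted average of the atoms of $\pi$. Moreover
$q+w_iq'$ is the density of $U-w_i\eta_i$, so $a_0w_i\le1$ for every $i$. We
conclude that
\begin{equation}\label{eq:mode}
-m\le t_0\le\omega,\qquad ma_0\le1,\qquad
\frac{q(t_0)}{q(0)}\le e^{-a_0t_0}\le e .
\end{equation}

\subsection{An exact formula for the slope}

Consider the rational function $H(\zeta)=1/[(1-\omega\zeta)C(\zeta)]$. In the
variable $z=-1/\zeta$,
\[
H=\frac1{(z+\omega)D(z)},\qquad D(z)=\int\frac{d\pi(w)}{z-w}.
\]
The zeros of $D$ are real and simple, and they lie between consecutive atoms
of $\pi$. At each of them $D'<0$. Also $D(-\omega)<0$, unless $-\omega$ is an
atom, in which case $H$ has no pole there. So all poles of $H$ in $z$ are
simple, lie in $[-\omega,m]$ and have negative residues. Since $H\to1/V$ as
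$z\to\infty$,
\[
H(\zeta)=\frac1V+\int\frac{\zeta}{1+v\zeta}\,d\mu(v)
\]
for a finite nonnegative measure $\mu$ on $[-\omega,m]$. Comparing the
coefficients of $\zeta$ and $\zeta^2$ gives
\begin{equation}\label{eq:mu}
\beta:=\int d\mu=\frac{\bar w+\omega}{V},\qquad
\int(v+\omega)\,d\mu=\frac1{V^2}\int(w-\bar w)^2d\pi\le\beta\,(m-\bar w).
\end{equation}
The inequality is the bound $(m-\bar w)(\bar w+\omega)$ on the variance of a
distribution on $[-\omega,m]$ with mean $\bar w$.

For a rational function $\psi$ with no imaginary poles, write
$\langle\psi\rangle=\frac1{2\pi}\int\psi(i\tau)\,\E e^{-i\tau U}d\tau$. The
integral converges absolutely because $G>0$. Integration by parts and
\eqref{eq:C} give
\[
-f'(0)=-\Big\langle\frac{\zeta}{1-\omega\zeta}\Big\rangle
=-\langle\zeta CH\rangle=\langle H'\rangle
=\int\big\langle(1+v\zeta)^{-2}\big\rangle\,d\mu(v)
=\int\E\,q(-v\Gamma)\,d\mu(v),
\]
where $\Gamma$ is a sum of two independent standard exponentials. In
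particular $a\ge0$. If $\beta=0$, then $a=0$ and the lemma holds, so assume
$\beta>0$. Since $q=f-\omega f'$, we have $q(0)=(1+\omega a)f(0)$, and
therefore
\begin{equation}\label{eq:exact}
\frac{a}{1+\omega a}=\beta g,\qquad
g:=\frac1\beta\int\frac{\E\,q(-v\Gamma)}{q(0)}\,d\mu(v).
\end{equation}
The lemma is thus equivalent to
\begin{equation}\label{eq:goal}
g\le T(a),\qquad T(a):=(1+\omega)^2\,\frac{1+a}{1+\omega a}.
\end{equation}

\subsection{Bounding the average}

By \eqref{eq:mode}, $g\le e$. If $\omega>1$, then
$T(a)\ge(1+\omega)^2/\omega>4$, and \eqref{eq:goal} holds. Assume from now on
that $\omega\le1$. Then $T$ is nondecreasing on $[0,\infty)$.

\emph{Case $a_0\le0$.} A log-concave density with mean $0$ and variance $V$
satisfies $P(U\le0)\ge1/e$ (Gr\"unbaum's inequality, see~\cite{lv}) and
$q(0)\le(2V)^{-1/2}$~\cite{frad}. Integrating $q(t)\le q(0)e^{|a_0|t}$ over
$t<0$ therefore gives $|a_0|\le e/\sqrt{2V}\le2/(1+\omega)$. By
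\eqref{eq:mode},
\[
g\le e^{|a_0|\omega}\le e^{2\omega/(1+\omega)}\le(1+\omega)^2=T(0)\le T(a).
\]

\emph{Case $a_0>0$.} Now $t_0<0$, so $m>0$. Define
\[
A=ma_0\le\min(1,a_0),\qquad L=1+\frac{\omega}{m}\ge1+\omega a_0,\qquad
\theta=\frac{\bar w+\omega}{m+\omega}.
\]
Log-concavity gives $f(0)=\E\,q(\omega\eta)\le q(0)/(1+\omega a_0)$. Hence
$a\ge a_0$; when $\omega=0$ the two are equal. The atom of $\pi$ at $m$ has
mass at least $m^2$, so $\theta\ge m^2/V$ and $m\beta\le L\theta^2$. With
\eqref{eq:exact} we obtain
\begin{equation}\label{eq:theta}
A\le(1+\omega a_0)\,m\beta g\le L^2\theta^2g .
\end{equation}

Next, log-concavity and $t_0\ge-m$ imply that, for all real $t$,
\[
\frac{q(-t)}{q(0)}\le e^{A\min(t_+/m,\,1)}\le1+(e^A-1)\min(t_+/m,1).
\]
For $0\le x\le1$ we have the two bounds
\[
\E\min(x\Gamma,1)\le2-\frac3e<0.9,\qquad
\E\min(x\Gamma,1)\le x\,\E[\Gamma;\Gamma\le\tfrac83]+P(\Gamma>\tfrac83)
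\le x+0.255 .
\]
On $[-\omega,m]$ we have $v_+/m\le(v+\omega)/(m+\omega)$. By \eqref{eq:mu},
the mean of $v_+/m$ under $\mu/\beta$ is at most $1-\theta$. Therefore
\begin{equation}\label{eq:gbound}
g\le1+(e^A-1)\min(0.9,\ 1.255-\theta).
\end{equation}

Put $\lambda=g/(1+A)$. We claim that
\begin{equation}\label{eq:lambda}
\lambda\le1+\frac{\omega a_0}{1+\omega a_0}.
\end{equation}
The function $A/(e^A-1)$ is convex, so it lies above its tangents. If
$A\le0.2$, the tangent at $0$ gives $A/(e^A-1)\ge1-A/2\ge0.9$, and
$\lambda\le1$ by \eqref{eq:gbound}. If $0.2\le A\le1$, put
$\theta_0=\sqrt{A/(1+A)}$. Then
\[
1.255-\theta_0\le\frac1{e-1}+\frac{1-A}{(e-1)^2}\le\frac{A}{e^A-1}.
\]
The middle expression is the tangent at $1$. The left side is convex in $A$,
so the first inequality need only be checked at the endpoints. There it reads
$0.847<0.852$ and $0.548<0.581$. Substituting into \eqref{eq:gbound},
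\[
\lambda-1\le\frac{(e^A-1)\theta_0}{1+A}\Big(1-\frac\theta{\theta_0}\Big),
\qquad
\frac{(e^A-1)\theta_0}{1+A}\le\frac{(e-1)A\sqrt A}{(1+A)^{3/2}}
\le\frac{2(e-1)}{3\sqrt3}\,A\le\frac{2A}3 .
\]
We may assume $\lambda>1$. By \eqref{eq:theta},
$\theta/\theta_0\ge1/(L\sqrt\lambda)$, so
$1-\theta/\theta_0\le(1-1/L)+(\lambda-1)/2$. Consequently
\[
\lambda-1\le\frac{2A}3\Big(1-\frac1L\Big)+\frac{\lambda-1}3 .
\]
This gives $\lambda-1\le A(1-1/L)=\omega a_0/L$, which proves
\eqref{eq:lambda}.

It remains to check that
\[
(1+A)(1+2\omega a_0)\le(1+\omega)^2(1+a_0).
\]
For $a_0\le1$ this is immediate from $A\le a_0$. For $a_0>1$ we use $A\le1$,
and the right side exceeds $2(1+2\omega a_0)$ by
$(a_0-1)(1-\omega)^2+2\omega^2\ge0$. Together with \eqref{eq:lambda}, this
gives $g\le T(a_0)\le T(a)$. Thus \eqref{eq:goal} holds in all cases, and
Lemma~\ref{lem:slope} is proved. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
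\end{document}
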